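# Markovian Pandora's Box at Every Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the optimal strategy for the *Markovian* Pandora's Box problem depends on the rate at which reward is traded against probing cost. For independent boxes, the optimal payoff has polynomially many breakpoints in this rate. We show that this remains true for multiple lines of boxes if at most one line has correlated rewards, and that it fails for two. Two lines of $n$ boxes with $k\ge 6$ reward values can have $(k-4)^{n-1}$ breakpoints, and never have more than $\mathrm{poly}(n,k)\,(3k+1)^n$. With polynomially many reward values, the choice between two lines can follow any given Boolean circuit in the binary digits of the rate.

We also show that computing the revenue of the best linear contract for a Markovian searcher is NP-hard. This holds on a single tree with 15 reward values, where the searcher's own problem is solvable in polynomial time. The constructions use exponentially small numbers written in binary, and the hardness concerns exact optimization.

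## 1 Introduction

Costly search weighs the quality of what is found against the effort of finding it. In the Pandora's Box problem [Wei79], a searcher pays to open boxes and keeps the best reward seen. Yang, Zhang, Morgenstern and Xu [YZMX25a] introduced a Markovian version, motivated by model selection. A box becomes available once its parent is open, and its reward depends on the parent's reward. On forests, they obtain an optimal strategy in polynomial time by assigning a *generalized reservation value* (GRV) to each state.

This solution takes the exchange rate between reward and cost as given. In applications, someone has to choose it. A practitioner decides how much computation a point of accuracy is worth, and a principal who delegates the search decides what share of the reward to pay. Both need to understand the optimal strategy at all rates.

**Critical Rates.** Let the searcher maximize $\alpha\cdot(\text{best reward})-(\text{total cost})$. Equivalently, probing is sold at price $1/\alpha$. The optimal payoff is piecewise linear in $\alpha$, and we call its breakpoints *critical rates*. They correspond to the edges of the optimal trade-off curve between reward and cost. We ask: *how many critical rates can a Markovian instance have, and can the best rate be found efficiently?*

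**Hidden Oscillation.** There are reasons to expect few critical rates. Every GRV is convex in $\alpha$, and the optimal strategy only compares GRVs with each other and with observed rewards. However, two convex curves can cross many times if both have many pieces. We show that Markov correlation produces such curves, and that their crossings can be programmed.

### 1.1 Results

All probing costs are positive, and $k$ denotes the number of reward values.

#### 1.1.1 Multiple Lines: A Jump From One Correlated Line to Two

**Theorem 1.1 (Number of Critical Rates (Thm. 4.1 and Thm. 4.4)).** *Consider $q$ lines of at most $n$ boxes each.*

- *If the rewards are independent on all lines but at most one, there are $\mathrm{poly}(q,n,k)$ critical rates.*
- *In general, there are at most $\mathrm{poly}(q,n,k)\,(3k+1)^n$.*
- *For every $k\ge6$, some instance with two lines has at least $(k-4)^{n-1}$.*

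The lower bound comes from a universality theorem (Thm. 4.2). Given a ReLU network $F$ on $[0,1]$, we build two lines such that the sign of $F(2\alpha-1)$ decides which line is searched, wherever $F$ is not too close to zero. With high probability, the other line is never touched.

#### 1.1.2 Forest: Hardness of Choosing the Rate

Under a *linear contract* $\alpha\in[0,1]$, the searcher bears the costs and receives an $\alpha$ share of the best reward. The remaining share is the principal's revenue.

**Theorem 1.2 (Hardness of Linear Contracts (Thm. 5.3)).** *With numbers written in binary, it is NP-hard to decide whether some linear contract earns a given expected revenue. This holds for $k=15$ on a tree that consists of a root followed by identical lines.*

Exponential growth, universality and hardness all persist under one static, irreducible and aperiodic transition matrix, if polynomially many reward values are allowed (Thm. 6.1).

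### 1.2 Literature Review

**Pandora's Box Problem.** Order constraints with independent rewards were studied in [BFLL20], and Markovian rewards in [YZMX25a]. Index rules on trees go back to branching bandits [Wei88, KO03]. The follow-up [YZMX25b] weights its two objectives by a tunable parameter and solves the problem for a given value of it. To our knowledge, the number of critical rates has not been studied in these models.

**Contracts for Search.** For $n$ independent boxes without order constraints, there are $O(n^2k)$ critical rates, and enumerating them gives an optimal linear contract in polynomial time [EFS24, HSS24]. A matroid variant appears in [PSX26]. Under arbitrary correlation, the optimal contract is NP-hard to approximate within any constant [EFS24], but there the search problem itself is hard [CGT+20]. Our hardness holds although the searcher follows an efficient index rule.

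**Combinatorial Contracts.** When the agent chooses a set of actions, superpolynomially many critical values are known [DEFK21, DFG24]. The idea of creating exponentially many contracts of equal revenue and then perturbing them comes from [DFGR24], which uses it for query lower bounds. Here the tied contracts must be generated by an explicit Markov chain of polynomial size.

**Folding Constructions.** We borrow the iterated zigzag from depth separations for neural networks [MPCB14, Tel16]. Related self-similar descriptions of convex curves appear in [BN01, Yar17]. Our positive networks are a special case of input convex networks [AXK17].

## 2 Problem Formulation

### 2.1 Markovian Pandora's Box With a Rate

**Problem 2.1 (Markovian Pandora's Box at Rate $\alpha$).** The boxes form a forest, and a box can be opened only after its parent. Box $i$ has a cost $c_i>0$ and a reward $R_i\in V\subset[0,\infty)$, where $|V|=k$. Root rewards are independent. Every other reward is drawn from a known transition matrix given the parent's reward, independently of all other draws. If a strategy $\pi$ opens the random set $\mathcal O(\pi)$, then, with $\max\emptyset=0$,

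$$\mathrm{OPT}(\alpha)=\max_\pi\ \mathbb E\Big[\alpha\max_{i\in\mathcal O(\pi)}R_i-\sum_{i\in\mathcal O(\pi)}c_i\Big].$$

**Notations.** We write $x_+=\max\{x,0\}$, and $f'$ always denotes the right derivative.

The function $\mathrm{OPT}$ is a maximum of finitely many affine functions. Its slope $\mathrm{OPT}'(\alpha)$ is the largest expected reward of an optimal strategy.

**Definition 2.2 (Critical Rate, Revenue).** A *critical rate* is a breakpoint of $\mathrm{OPT}$ in $(0,\infty)$. With ties broken in the principal's favor, the *revenue* of a contract $\alpha\in[0,1]$ is $\mathrm{Rev}(\alpha)=(1-\alpha)\,\mathrm{OPT}'(\alpha)$.

### 2.2 Generalized Reservation Value

A line of $n$ boxes is in *state* $(i,x)$ if box $i$ is next and the preceding reward is $x$. Its *gain* $g_{i,x}(z)$ is the largest expected improvement, net of costs, over an outside option $z$. Thus $g_{n+1,x}=0$ and

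$$g_{i,x}(z)=\Big(-c_i+\mathbb E\big[(\alpha R_i-z)_++g_{i+1,R_i}(\max\{z,\alpha R_i\})\ \big|\ x\big]\Big)_+. \tag{1}$$

**Definition 2.3 (GRV [YZMX25a]).** For $i\le n$, let $\sigma_{i,x}(\alpha)=\min\{z:g_{i,x}(z)=0\}$. An exhausted line has GRV $-\infty$.

The gain is a maximum, over stopping rules, of convex piecewise linear functions of $(\alpha,z)$. Its zero set is the epigraph of $\sigma_{i,x}$, so $\sigma_{i,x}$ is convex and piecewise linear.

Define the random *capped value* of a state by $W_{n+1}=-\infty$ and

$$W_i=\min\big\{\sigma_{i,R_{i-1}},\ \max\{\alpha R_i,W_{i+1}\}\big\}.$$

The next lemma is the index theorem of [YZMX25a], written with the capped values of [KWW16, GJSS19]. We need to know all optimal actions, so we include a proof in Appendix A.

**Lemma 2.4 (Optimal Actions).**

1. *Every state of a non-exhausted line satisfies $g(z)=\mathbb E(W-z)_+$ and $\Pr[W=\sigma]>0$.*
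2. *Suppose that $q$ lines have current GRVs $\sigma^1,\dots,\sigma^q$, and let $z$ be $\alpha$ times the best reward so far. The optimal continuation payoff is $\mathbb E\max\{z,W^1,\dots,W^q\}$. Advancing line $\ell$ is optimal exactly when $\sigma^\ell=\max\{z,\sigma^1,\dots,\sigma^q\}$. Stopping is optimal exactly when $z$ attains this maximum.*

## 3 Reservation Values for Single Line

In this section, we first bound the number of pieces of a GRV. We then show what a line can compute, which is the building block for both lower bounds.

### 3.1 Number of Linear Pieces

**Lemma 3.1 (Crossings).** *Let $f$ be piecewise linear with $a$ pieces, and let $\sigma$ be convex. Then at most $3a$ points cut $(0,\infty)$ into open intervals on which $\sigma-f$ has constant sign.*

*Proof.* Cut at the breakpoints of $f$. Within each piece, the set $\{\sigma\le f\}$ is an interval, and we cut at its two ends. In its interior, the convex function $\sigma-f$ is either negative throughout or zero throughout. ∎

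**Lemma 3.2 (Pieces of GRV).** *The GRVs of a line of $n$ boxes have at most $2nk^2(3k+1)^n$ pieces in total. If the rewards are independent, each GRV has at most $n(3nk+1)$ pieces.*

*Proof.* Fix $\sigma=\sigma_{i,x}$. Consider the rule that opens box $i$, and then continues while the current GRV exceeds both $\sigma$ and $\alpha$ times the best reward it has seen. By Lem. 2.4, this rule is optimal for the outside option $\sigma$. If $R^*$ is its best reward and $C>0$ is its expected cost, then

$$\mathbb E(\alpha R^*-\sigma)_+=C. \tag{2}$$

On any set of rates where the rule and the set $\{v\in V:\alpha v>\sigma\}$ are fixed, (2) is a linear equation. The coefficient of $\sigma$ is nonzero because $C>0$, so $\sigma$ is affine there.

Let $T_i$ be the total number of pieces of the GRVs of boxes $i,\dots,n$. By Lem. 3.1, $3nk^2$ cuts fix all comparisons between a GRV and a function $\alpha v$. Another $3T_{i+1}$ cuts fix the comparisons between $\sigma$ and later GRVs. Hence

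$$T_i\le T_{i+1}+k(1+3nk^2+3T_{i+1}),\qquad T_{n+1}=0,$$

which gives the first bound.

With independent rewards, box $j$ has a single GRV $\sigma_j$, and $3nk$ cuts fix all comparisons with the functions $\alpha v$. On each resulting interval, the rule is fixed once it has seen a scaled reward above $\sigma_i$. Until then, it runs up to the first $j>i$ with $\sigma_j\le\sigma_i$. So at most $n$ rules occur, and $\sigma_i$ agrees at each point with one of $n$ affine functions. By convexity, it has at most $n$ pieces on the interval. ∎

### 3.2 Equivalent Line for a Positive Network

**Definition 3.3 (Positive Network).** Fix *prizes* $1<w_1<w_2$. Layer $0$ has two neurons, with values $y_0(1)=\alpha w_1-z$ and $y_0(2)=\alpha w_2-z$. For $1\le j\le D$, neuron $x$ of layer $j$ has value

$$y_j(x)=\Big(\sum_{x'}\lambda_j(x,x')\,y_{j-1}(x')-\theta_j(x)\Big)_+,$$

with weights $\lambda_j(x,x')\ge0$ and thresholds $\theta_j(x)>0$.

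**Lemma 3.4 (Equivalent Line).** *Suppose that each layer $j\ge 1$ has at most $d$ neurons, that its weights have row sums at most $\Lambda_j$, and that its thresholds are within a factor $1+\xi$ of each other. Then one can construct in polynomial time a line of $D$ boxes with $d+3$ reward values, namely the two prizes and values in $[0,1]$. The line has a start state for each neuron $x$ of layer $D$. For $z\in[\alpha,\alpha w_1]$, the gain of this state is $\kappa(x)\,y_D(x)$, for a constant*

$$\kappa(x)\ge(1+\xi)^{-(D+1)}\prod_j\Lambda_j^{-1}.$$

*Proof.* Label the neurons of each layer $j\ge1$ by distinct values from a fixed set of $d$ values in $(0,1]$. Label layer $0$ by $w_1,w_2$. A neuron of layer $j$ will be a state with $j$ boxes left.

For $j\ge1$, let $\theta_j^*=\min_x\theta_j(x)$, $r_j(x)=\theta_j^*/\theta_j(x)$ and $\kappa_j=\kappa_{j-1}/((1+\xi)\Lambda_j)$. Put $r_0=1$ and $\kappa_0=1$. With $j$ boxes left, the next box costs $\kappa_j\theta_j^*$. From state $x$, it shows the label of $x'$ with probability

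$$\frac{r_j(x)\,\lambda_j(x,x')}{(1+\xi)\,\Lambda_j\,r_{j-1}(x')}.$$

These probabilities sum to at most $1$. With the remaining probability the reward is $0$, which is absorbing and has gain $0$.

For $z\in[\alpha,\alpha w_1]$, only prizes can improve on $z$. Substituting in (1) shows by induction on $j$ that state $x$ has gain $\kappa_jr_j(x)\,y_j(x)$. ∎

## 4 Critical Rates for Multiple Lines

### 4.1 Upper Bounds

**Theorem 4.1 (Upper Bounds, Multi Lines).** *An instance with $q$ lines of at most $n$ boxes has at most $\mathrm{poly}(q,n,k)\,(3k+1)^n$ critical rates. If the rewards are independent on all lines but at most one, it has $\mathrm{poly}(q,n,k)$.*

*Proof.* Compare each GRV with the GRVs of the other lines, and with $\alpha v$ for $v\in V\cup\{0\}$. On an interval where all these comparisons are fixed, one strategy is optimal throughout by Lem. 2.4. So $\mathrm{OPT}$ is affine there.

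There are polynomially many pairs to compare. Apply Lem. 3.1 to each, taking $f$ to be the member with fewer pieces, and then use Lem. 3.2. In the second case, every pair contains a linear function or the GRV of an independent line. ∎

### 4.2 Two Lines Are Universal

A *ReLU network* of depth $D$ and width $d$ computes a scalar $F(t)=u_D$, where

$$u_1=M_1t+b_1,\qquad u_j=M_j(u_{j-1})_++b_j.$$

Each $u_j$ has at most $d$ coordinates, and the entries of $M_j,b_j$ are rationals of either sign.

A line cannot use negative weights. We therefore add a common term $s_j$ to all neurons of layer $j$, which makes every weight nonnegative. We also amplify this term strongly from each layer to the next. At the reservation value the last term $s_D$ vanishes, and this forces all earlier terms to be negligible.

**Theorem 4.2 (Universality).** *Let $F$ have depth $D$ and width $d$, and let $\delta\in(0,1)$ be rational. One can construct in polynomial time two lines $A,B$ of $D$ boxes each, with $d+4$ reward values, such that for every $t\in[0,1]$, at rate $\alpha=(1+t)/2$:*

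- *If $F(t)\ge\delta$, every optimal strategy starts with $A$, and with probability at least $1-\delta$ it never opens a box of $B$.*
- *If $F(t)\le-\delta$, the same holds with $A$ and $B$ exchanged.*

*Proof.* After changing $b_1$, we may take the input of the network to be $u_0=t+2$. Let $K\ge3$ bound the absolute values of all entries of the $M_j$ and $b_j$. Put $H=(2dK)^{D+1}$ and $L=2H^2/\delta$.

**Construction.** Take prizes $4$ and $6$. Put $s_0=4\alpha-1-z$ and $\hat u_0=u_0$, so that the two inputs are $1+s_0$ and $s_0+\hat u_0$. For $s_0\in[-1,\frac12]$, both inputs are nonnegative and $z\in[\alpha,4\alpha]$. Adding scalars to vectors coordinatewise, define

$$\hat u_j=M_j(s_{j-1}+\hat u_{j-1})_++b_j,$$

$$s_j=L\big((1+s_{j-1})_+-1\big)+K\,\big\|(s_{j-1}+\hat u_{j-1})_+\big\|_1. \tag{3}$$

Each layer $j<D$ consists of $(1+s_j)_+$ and the coordinates of $(s_j+\hat u_j)_+$. Layer $D$ consists of $(s_D+\hat u_D)_+$ and $(s_D)_+$.

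Every neuron puts weight $L$ on $(1+s_{j-1})_+$ and weights in $[0,2K]$ on the other neurons. Its threshold lies in $[L-K,L+K]$. So Lem. 3.4 applies with $\Lambda_j=L+2dK$ and $\xi=4K/L$. Let $A$ and $B$ be independent copies of the resulting line, started at the first and second output respectively. Both constants $\kappa$ satisfy

$$\kappa L^D\ge1-\frac{4K(D+1)+2dKD}{L}\ge1-\delta. \tag{4}$$

**The common terms are small.** If $s_0,\dots,s_{j-1}\le0$, induction gives $\|\hat u_{j-1}\|_\infty\le K(2dK)^{j-1}$. The last term of (3) then lies in $[0,H/2]$. Hence $s_0=-1$ makes every $s_j\le-1$. On the other hand, $s_0=0$ makes every $s_j\ge0$. By continuity, $s_D=0$ for some $s_0\in(-1,0]$. Let $z^*\ge1$ be the corresponding outside option.

At $z^*$, every $s_j$ is nonpositive, since $s_j>0$ implies $s_{j+1}>0$. If $s_j\ge-1$, then (3) gives

$$L\max\{s_{j-1},-1\}\ge-1-H/2\ge-H,$$

so $s_{j-1}\ge-H/L>-1$. Working backwards from $s_D=0$, we get $s_j\in[-H/L,0]$ for all $j$. Therefore

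$$\|\hat u_j-u_j\|_\infty\le dK\big(\|\hat u_{j-1}-u_{j-1}\|_\infty+H/L\big),$$

and $|\hat u_D-F(t)|\le H^2/L=\delta/2$ at $z^*$.

**Comparing the lines.** Near $z^*$, all neurons $(1+s_j)_+$ are positive. Since all weights are nonnegative, both $s_D$ and $s_D+\hat u_D$ grow there at rate at least $L^D$ as $z$ decreases. In particular, $\sigma^B=z^*>0$.

If $F(t)\ge\delta$, the gain of $A$ is positive at $z^*$, so $\sigma^A>\sigma^B$. By (4), its slope there is at most $-(1-\delta)$. Lem. 2.4 then gives $\Pr[W^A>\sigma^B]\ge1-\delta$. On this event, the GRV of $A$ stays above $\sigma^B$ until a scaled reward above $\sigma^B$ appears. So opening $B$ is never optimal.

If $F(t)\le-\delta$, the gain of $A$ vanishes near $z^*$, so $\sigma^A<\sigma^B$. The slope of the gain of $B$ just below $z^*$ gives $\Pr[W^B=\sigma^B]\ge1-\delta$. We conclude in the same way. ∎

**Corollary 4.3 (Boolean Circuits).** *Given a Boolean circuit $C$ on $r$ bits, one can construct in polynomial time two lines with the following property. For each integer $0\le j<2^r$, at rate $(1+j2^{-r})/2$, every optimal strategy starts with $A$ if $C(j)=1$ and with $B$ otherwise.*

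*Proof.* The leading bit of $j=2^rt$ is $(j-2^{r-1}+1)_+-(j-2^{r-1})_+$. Subtract its contribution and repeat to obtain all the bits. A NAND gate is $1-(x+y-1)_+$, and nonnegative values pass through a layer unchanged. So a network of polynomial size has $F(j2^{-r})=2C(j)-1$, and Thm. 4.2 applies. ∎

**Theorem 4.4 (Lower Bound, Two Lines).** *For all $n\ge1$ and $k\ge6$, some instance with two lines of $n$ boxes has at least $(k-4)^{n-1}$ critical rates in $(\frac12,1)$.*

*Proof.* Let $d=k-4$ and $\psi(t)=\mathrm{dist}(dt,2\mathbb Z)$. On $[0,1]$, $\psi$ is a linear combination of the $d$ functions $(t-i/d)_+$ with $0\le i<d$. Composing it $n-1$ times shows that

$$F(t)=\mathrm{dist}(d^{n-1}t,2\mathbb Z)-\tfrac12$$

has depth $n$ and width $d$. Apply Thm. 4.2 with $\delta=\frac14$.

Each of the $d^{n-1}$ maximal open intervals on which $F$ is affine contains a point where every optimal strategy starts with $A$, and a point where every optimal strategy starts with $B$. If $\mathrm{OPT}$ were affine on the corresponding interval of rates, a strategy optimal at one point would be optimal throughout. So each of these intervals contains a critical rate. ∎

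## 5 Linear Contracts for Forest

Universality alone does not make contract design hard. Revenue depends on the slope of $\mathrm{OPT}$, and the common terms $s_j$ can affect this slope far more than $F$ does. In this section, we construct GRVs whose shape is known exactly. They give $2^n$ contracts of almost equal revenue, one for each subset of $[n]$.

We reduce from Subset Sum. The input consists of positive integers $a_1,\dots,a_n$ with sum $a$, and an integer target $1\le S\le a$. Let

$$\mathrm{gap}=\min_{b\in\{0,1\}^n}\Big(\sum_ia_ib_i-S\Big)^2.$$

It is NP-hard to decide whether $\mathrm{gap}=0$ [Kar72]. We use the following parameters, all of polynomial bit length:

$$m=32n,\quad \rho=\frac1{16m},\quad \eta=\frac{\rho^n}{a},\quad \varepsilon=\frac{\eta}{32na^2},\quad \Gamma=\frac{6m^2}{\rho^n},\quad \omega=\frac{\varepsilon\eta}{100\,\Gamma}.$$

### 5.1 Two Staircases

For each choice of sign, let

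$$\mu_j=1\pm\varepsilon a_j,\qquad \gamma_j=1+\rho^{1-j}\eta\,\big(\mp a_j+\varepsilon(Sa_j-a_j^2/2)\big).$$

Then $|\mu_j-1|\le\varepsilon a\le\rho/32$ and $|\gamma_j-1|\le2\rho$. On $[0,\infty)$, define $U_{n+1}=0$ and

$$\varphi(t)=\frac{t-2(t-\frac12)_++2(t-1)_+}{\rho},\qquad J_j(t)=\tfrac14(t-\tfrac12)_++(\gamma_j-\tfrac14)(t-1)_+,$$

$$U_j(t)=J_j(t)+\rho^2\mu_j^{\mathbb 1[t\ge1]}\,U_{j+1}(\varphi(t)). \tag{5}$$

Note that $0\le\varphi(t)\le t/\rho$ and $\varphi(1)=0$. By induction, $U_j$ is continuous, vanishes at $0$, and has all slopes in $[0,2]$. Write $U^\pm$ for the two versions of $U_1$, and $\bar U$ for their average.

**Lemma 5.1 (Staircases Encode Subset Sum).** *The supremum $\Delta=\sup_{t\ge0}(\bar U'(t)-t)$ is nonnegative and is attained in $[0,2]$. It satisfies*

$$\Big|\Delta-\frac{\varepsilon\eta}{2}(S^2-\mathrm{gap})\Big|\le\frac{\varepsilon\eta}{16}.$$

*Proof.* Put $t_1=t$ and $t_{j+1}=\varphi(t_j)$. As long as $t_j\notin[\frac12,1)$, define the digit $b_j=\mathbb 1[t_j\ge1]$. The digits do not depend on the sign, and

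$$t_j=b_j+\rho\,t_{j+1},\qquad U_j'(t_j)=b_j\gamma_j+\rho\,\mu_j^{b_j}U_{j+1}'(t_{j+1}).$$

The point $t(b)=\sum_jb_j\rho^{j-1}\le2$ has digits $b$, so

$$U_1'(t(b))=\sum_jb_j\,\rho^{j-1}\gamma_j\prod_{i<j}\mu_i^{b_i}. \tag{6}$$

We claim that only these points matter. If $t$ has all $n$ digits $b$, then $t\ge t(b)$ and $U_1'(t)=U_1'(t(b))$. Otherwise, let $l$ be the first index with $t_l\in[\frac12,1)$, and complete $b$ with zeros. Then $t\ge t(b)+\rho^{l-1}/2$. Since $U_l'(t_l)\le\frac14$ and the products in (6) are at most $2$, we also have $U_1'(t)\le U_1'(t(b))+\rho^{l-1}/2$. Thus $\Delta$ is attained at some $t(b)$, and $b=0$ shows that $\Delta\ge0$.

The product in (6) is within $\varepsilon^2a^2$ of $1\pm\varepsilon\sum_{i<j}a_ib_i$. When we average over the two signs, the first-order terms cancel. Up to an error of $2n\varepsilon^2a^2=\varepsilon\eta/16$, the quantity $\bar U'(t(b))-t(b)$ therefore equals

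$$\varepsilon\eta\sum_jb_j\Big(Sa_j-\frac{a_j^2}{2}-a_j\sum_{i<j}a_ib_i\Big)=\frac{\varepsilon\eta}{2}\Big(S^2-\Big(\sum_ia_ib_i-S\Big)^2\Big).$$

Maximizing over $b$ proves the lemma. ∎

The next lemma realizes both staircases without error. Its proof is in Appendix B.

**Lemma 5.2 (Exact Realization).** *One can construct in polynomial time a line of $n+1$ boxes with 15 reward values, the largest being $4+8m\omega$, and two start states $x^\pm\in(0,1]$. For every $t\in[0,3m]$, at rate $\alpha=\frac12+\omega t$, these states satisfy*

$$\sigma^\pm=1+4\omega t+8\omega^2U^\pm(t),\qquad \Pr[W^\pm=\sigma^\pm]\ge\tfrac12.$$

### 5.2 The Reduction

**Theorem 5.3 (Hardness, Forest).** *It is NP-hard to decide whether $\max_{\alpha\in[0,1]}\mathrm{Rev}(\alpha)$ is at least a given rational number, even for $k=15$ and a root followed by identical lines.*

*Proof.* The root costs $1$, and its reward is $x^+$ or $x^-$ with equal probability. Attach to it $N=\lceil\log_2(2/\omega^4)\rceil$ copies of the line of Lem. 5.2, with the root's reward as their start state. This instance has polynomial size. Write $\alpha=\frac12+\omega t$.

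**Payoff.** Let $t\in[0,3m]$, so that $\alpha x^\pm\le\sigma^\pm\le2$. Given the root's reward, the largest capped value is at most $\sigma^\pm$, with equality with probability at least $1-2^{-N}$. By Lem. 2.4,

$$\Psi(\alpha)-\omega^4\le\mathrm{OPT}(\alpha)\le\Psi(\alpha), \tag{7}$$

where

$$\Psi(\alpha)=\frac{\sigma^++\sigma^-}{2}-1=4\omega t+8\omega^2\bar U(t)\ge0.$$

The function $\Psi$ is convex because GRVs are convex, and $\Psi'\le5$. Define

$$r(\alpha)=(1-\alpha)\Psi'(\alpha)=2+4\omega\big(\bar U'(t)-t\big)-8\omega^2t\,\bar U'(t).$$

The last term has absolute value at most $48m\omega^2$.

**Revenue for $t\in[0,2m]$.** Take difference quotients in (7) with step $\omega^2$. By convexity,

$$\mathrm{OPT}'(\alpha)\le\Psi'(\alpha+\omega^2)+\omega^2,\qquad \mathrm{OPT}'(\alpha+\omega^2)\ge\Psi'(\alpha)-\omega^2.$$

Hence $\mathrm{Rev}(\alpha)\le r(\alpha+\omega^2)+6\omega^2$ and $\mathrm{Rev}(\alpha+\omega^2)\ge r(\alpha)-6\omega^2$.

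**Revenue elsewhere.** By (7), $\mathrm{OPT}(\frac12)=0$. Since $\mathrm{OPT}$ is nonnegative and nondecreasing, the revenue is zero for $t<0$. For $t>2m$, it is at most $(\frac12-2m\omega)(4+8m\omega)<2$.

Since $\Delta\ge0$, these bounds give

$$\big|\max_\alpha\mathrm{Rev}(\alpha)-2-4\omega\Delta\big|\le54m\omega^2\le\omega\varepsilon\eta/4.$$

By Lem. 5.1, the optimal revenue is within $\omega\varepsilon\eta/2$ of $2+2\omega\varepsilon\eta(S^2-\mathrm{gap})$. As $\mathrm{gap}$ is an integer, the optimal revenue is at least $2+\omega\varepsilon\eta(2S^2-1)$ exactly when $\mathrm{gap}=0$. ∎

High precision is essential here. Since $\mathrm{OPT}'$ is nondecreasing, rounding a contract up by at most $\delta$ loses at most $\delta\max V$ in revenue. So a grid always contains a good additive approximation.

## 6 Extension to Static Transition

So far, the transition matrix has varied along each line. We now turn to the static model of [YZMX25a].

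**Theorem 6.1 (Static Transition).** *Thm. 4.2, Cor. 4.3 and Thm. 5.3 hold with polynomially many reward values when all edges share one irreducible and aperiodic transition matrix. In this model, two lines of $n$ boxes with $O(n)$ reward values can have $2^{n-1}$ critical rates.*

*Proof.* In Lem. 3.4, give every neuron of layers $1,\dots,D$ its own label in $(0,1]$. Replace the absorbing value $0$ by new values $o_{D-1},\dots,o_0\in[0,1]$, one for each layer, where $o_j$ moves to $o_{j-1}$. Each value now determines its layer, so one matrix describes all transitions. The gains for $z\ge\alpha$ are unchanged, and our proofs use no others.

The values $w_1,w_2,o_0$ occur only in the last box. Their rows are never used, so we make them uniform. Every value then reaches every other value, and $o_0$ has a self-loop. The last claim follows from the proof of Thm. 4.4 with $d=2$. ∎

## 7 Conclusions

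Markovian Pandora's Box on a forest is tractable at each fixed rate, but its dependence on the rate can be exponentially complex. Among multi-line instances, this complexity first appears with two correlated lines. On a tree, it makes the exact optimization of linear contracts NP-hard. We leave open whether this hardness holds for two lines, and whether exponential growth is possible under static transition with a constant number of reward values.

## A More Details from Problem Formulation

*Proof of Lem. 2.4.* We prove the first part by backward induction. Let $Y=\max\{\alpha R_i,W_{i+1}\}$. By (1) and the induction hypothesis, $g=h_+$, where $h(z)=\mathbb E(Y-z)_+-c_i$.

The function $h$ decreases strictly until it reaches $-c_i<0$. So $\sigma$ is its only zero, and $\Pr[Y>\sigma]>0$, which gives $\Pr[W=\sigma]>0$. For $z\le\sigma$,

$$g(z)=h(z)-h(\sigma)=\mathbb E(\min\{Y,\sigma\}-z)_+=\mathbb E(W-z)_+.$$

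For $z>\sigma$, both $g(z)$ and $\mathbb E(W-z)_+$ are zero.

For the second part, let $\Phi=\mathbb E\max\{z,W^1,\dots,W^q\}$. Fix a non-exhausted line $\ell$, and let $Z$ be the maximum of $z$ and the capped values of the other lines. Since $Z$ is independent of line $\ell$, we have $\Phi=\mathbb E[Z+h(Z)_+]$.

Advancing $\ell$ and then collecting the value of $\Phi$ at the new state yields $\mathbb E[Z+h(Z)]\le\Phi$. Equality holds exactly when $Z\le\sigma^\ell$ almost surely. By the first part, this means that $\sigma^\ell$ is at least $z$ and every other GRV. Stopping yields $z\le\Phi$, with equality exactly when $z$ is at least every GRV.

Some action always attains equality. By induction on the number of unopened boxes, $\Phi$ is the optimal payoff, and the optimal actions are as stated. ∎

## B More Details from Forest Setting

*Proof of Lem. 5.2.* We build a positive network for each sign and place the two side by side. The prizes are $w_1=4-8m\omega$ and $w_2=4+8m\omega$. Fix a sign, and put

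$$z^*=1+4\omega t+8\omega^2U_1(t),\qquad t_1=t,\qquad t_{j+1}=\varphi(t_j).$$

Since $\omega\le1/(600m^2)$, we have $z^*\in(\alpha,\alpha w_1)$.

We define affine forms $p_j,q_j$ in the neurons of layer $j-1$ such that, at $z=z^*$,

$$p_j=-U_j(t_j)+mt_j,\qquad q_j=-U_j(t_j)-mt_j. \tag{8}$$

For $j=1$, take

$$p_1=\frac{y_0(2)-1-4m\omega}{8\omega^2},\qquad q_1=\frac{y_0(1)-1+4m\omega}{8\omega^2}.$$

Substituting $\alpha=\frac12+\omega t$ gives (8).

**Layers.** For $r\in\{\frac12,1\}$, let $p_j^r,q_j^r$ be the right-hand sides of (8) at $t_j=r$. These are constants, computable from (5) in polynomial time. Layer $j\le n$ has the six neurons

$$P=(p_j+\Gamma)_+,\quad Q=(q_j+\Gamma)_+,\quad X_r=(p_j-p_j^r)_+,\quad Y_r=(q_j-q_j^r)_+.$$

Let $\nu=1/\mu_j-1$, so that $|\nu|\le1/(256m)$. For $\chi\in\{1,-1\}$, define

$$Z_r=\frac{X_r+Y_r-(Q-\Gamma)+q_j^r}{2m},\qquad e=\frac14-\frac\chi8,\qquad f=\gamma_j-\frac14-\nu(m-\gamma_j)+\frac\chi8,$$

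$$\ell_\chi=\frac{1+\chi\rho}{2}(P-\Gamma)+\frac{1-\chi\rho}{2}(Q-\Gamma)+eZ_{1/2}+fZ_1+\nu X_1.$$

Set $p_{j+1}=\ell_1/\rho^2$ and $q_{j+1}=\ell_{-1}/\rho^2$. Layer $n+1$ is the single output $\big(\frac12(p_{n+1}+q_{n+1})\big)_+$.

**The invariant.** Assume (8) for $j$, and write $s=-U_j(t_j)$. Since $t_j\le3m\rho^{-n}$, both $|p_j|$ and $|q_j|$ are at most $(m+2)t_j\le\Gamma$. So $P-\Gamma=p_j$ and $Q-\Gamma=q_j$.

The slopes of $U_j$ lie in $[0,2]$. Hence $p_j$ increases and $q_j$ decreases as a function of $t_j$ in (8). For $t_j\ge r$, this gives $X_r=p_j-p_j^r$ and $Y_r=0$. For $t_j\le r$, it gives $X_r=0$ and $Y_r=q_j-q_j^r$. In both cases,

$$Z_r=(t_j-r)_+.$$

Moreover, $U_j(1)=J_j(1)$, and $J_j$ has slope $\gamma_j$ beyond $1$. So

$$X_1-(m-\gamma_j)Z_1=\mathbb 1[t_j\ge1]\,\big(s+J_j(t_j)\big).$$

Using $2m\rho=\frac18$ and then (5), we obtain

$$\ell_\chi=\big(1+\nu\,\mathbb 1[t_j\ge1]\big)\big(s+J_j(t_j)\big)+\chi\rho^2m\,\varphi(t_j)=\rho^2\big(-U_{j+1}(t_{j+1})+\chi mt_{j+1}\big).$$

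This is (8) for $j+1$. Since $U_{n+1}=0$, we conclude that $p_{n+1}+q_{n+1}=0$ at $z^*$.

**Weights.** We have $e\ge\frac18$, $f\ge\frac12$ and $e+f\le\frac32$. The coefficients of $\ell_\chi$ are as follows.

| $P$ | $Q$ | $X_{1/2}$ and $Y_{1/2}$ | $X_1$ | $Y_1$ |
|---|---|---|---|---|
| $\frac{1+\chi\rho}{2}$ | $\frac{1-\chi\rho}{2}-\frac{e+f}{2m}$ | $\frac{e}{2m}$ each | $\frac{f}{2m}+\nu$ | $\frac{f}{2m}$ |

All are positive, and their sum is at most $1+1/m$. The coefficients of $P$ and $Q$ sum to some $\beta\in[1-1/m,1]$. So we may take $\Lambda_1=1/(8\omega^2)$, and $\Lambda_j=(1+1/m)/\rho^2$ for $j\ge2$.

**Thresholds.** Each neuron shifts $p_j$, $q_j$ or their average by a constant of absolute value at most $\Gamma$. In layer $1$, every threshold therefore satisfies

$$|8\omega^2\theta-1|\le4m\omega+8\omega^2\Gamma\le1/m.$$

The constant term of $\ell_\chi$ is within $1$ of $-\beta\Gamma$. So in the later layers,

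$$|\rho^2\theta/\Gamma-\beta|\le1/\Gamma+\rho^2\le1/m.$$

Thus all thresholds are positive. Within a layer, they differ by a factor of at most $(1+1/m)/(1-2/m)\le1+4/m$.

**Conclusion.** Apply Lem. 3.4 with $d=12$, $D=n+1$ and $\xi=4/m$. This gives a line with 15 reward values and two start states $x^\pm$. The gain of each is zero at its own $z^*$.

Now decrease $z$ from $z^*$. No neuron decreases, so the arguments of all neurons $P$ and $Q$ stay nonnegative. Counting only the paths through these neurons, the gain grows at rate at least

$$\Big(\frac{1-1/m}{1+1/m}\Big)^n\Big(1+\frac4m\Big)^{-(n+2)}\ge1-\frac{6n+8}{m}\ge\frac12.$$

Hence $\sigma^\pm=z^*$. By Lem. 2.4, the rate of growth just below $\sigma^\pm$ equals $\Pr[W^\pm=\sigma^\pm]$, which completes the proof. ∎
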